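\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}[proposition]{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{The Cost of Affinity:\\ Sharp Summary Dimensions for Generative Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several generative methods for Bayesian simulation-based inference (SBI) require the posterior sampler to be affine in a learned summary.
Their guarantees assume that this restriction causes no approximation error.
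We determine that error as a function of the summary dimension $q$.
Suppose the posterior density of a $d$-dimensional parameter is bounded away from zero and depends with H\"older smoothness $\alpha$ on some $k$-dimensional sufficient statistic.
If $\alpha>k/2$, the best affine generator has worst-case error $e^{-\Theta(q)}$ for $d=1$ and $\exp\{-(c+o(1))q^{1/d}\log q\}$ for $d\ge2$, with an explicit constant $c$.
No smoothness in the parameter is needed.
If $\alpha<k/2$, the error is polynomial in $q$, and we find its exponent.
Affine quantile maps cannot improve on polynomial error at any finite smoothness.
Thus, above the threshold, a summary of polylogarithmic dimension suffices for an affine generator, while an affine quantile map needs one of polynomial dimension.
We also identify the summary dimension that is necessary and sufficient for a given simulation budget.
\end{abstract}

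\section{Introduction}

Generative Bayes draws from a posterior $\pi(\theta\mid X)$ by passing source noise $U$ and a summary $f(X)\in\R^q$ through a fitted map.
The summary can be learned together with the map \citep{radev}.
\citet{zhai} propose to restrict how the map depends on the summary, and their main restriction is \emph{affinity}:
\begin{equation}
G(U,f(X))=a(U)+B(U)f(X).
\label{eq:affine}
\end{equation}
They argue that little is lost, because the learned summary can absorb the nonlinear dependence on $X$.
Their simulation budgets assume that the loss is exactly zero, and they leave the choice of $q$ open.

We ask how many summary coordinates it takes to absorb that nonlinearity.
Sufficiency does not settle this question.
A scalar statistic may carry all the posterior information while no sampler is affine in any short list of functions of it.

Earlier work gives no sharp answer.
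Vector quantile regression uses a potential that is affine in the covariates \citep{carlier}, and \citet{rosenberg} replace the covariates by learned features.
\citet{kim} prove posterior consistency by assuming that the true quantile map is affine in some summary.
\citet{li} bound the error of joint learning with nonlinear posterior networks, and \citet{bansal} measure a summary by its information rate.
In econometrics, \eqref{eq:affine} is a linear random coefficient model, and the law of the coefficients is estimated under the assumption that the model holds \citep{beran,gaillac}.
The usual way to obtain an approximation rate is to expand the quantile map in a basis, as in series quantile regression \citep{belloni} and model reduction in Wasserstein space \citep{ehrlacher}.
This approach is limited by the Kolmogorov widths of the quantile maps, which decay polynomially under finite smoothness.

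We show that affine generators are not subject to this limit.
A generator only needs the correct output law at each observation, so it is free to choose how its outputs at different observations are coupled.
With a suitable coupling, the output \emph{law} depends on a product of many summary coordinates, although every output \emph{draw} is affine in them.
A short summary then supplies exponentially many basis functions.
Two obstructions remain.
Low-order moments of the output are low-degree polynomials of the summary, and the law of $(a(U),B(U))$ must be a positive measure.
The first determines the rate for smooth posteriors, and the second produces a transition at $\alpha=k/2$.

The contributions are the following.
\begin{itemize}
\item We prove matching upper and lower bounds on the approximation error of affine generators on both sides of the transition.
For $\alpha>k/2$, accuracy $\epsilon$ takes $q\asymp\log(1/\epsilon)$ when $d=1$, and $q\asymp\{\log(1/\epsilon)/\log\log(1/\epsilon)\}^d$ when $d\ge2$.
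In the latter case we obtain the leading constant.
\item We separate two methods that impose affinity.
The quantile sampler of \citet{kim} needs $q$ polynomial in $1/\epsilon$ on classes where the generator of \citet{zhai} needs only polylogarithmic $q$.
\item We derive the summary dimension required for a given simulation budget.
We also extend the polylogarithmic upper bound to concentrating posteriors with unbounded support, uniformly in the observation size.
\end{itemize}

\section{Affine Posterior Samplers}

\subsection{Posterior class}

Let $\theta\in\Theta=[0,1]^d$.
The observation $X$ may have any size and any dependence structure.
Assume that the posterior has density $p_{T(X)}$ for some statistic $T(X)\in[0,1]^k$.

For $s>0$, let $\norm g_{C^s}$ be the maximum of the uniform norms of the partial derivatives of $g$ up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of highest order.
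Put $\norm g_{C^0}=\norm g_\infty$, with no continuity required.
Fix $\alpha>0$, $\beta\ge0$, and $0<c_0<1<L$.
The class $\mathcal P$ consists of the jointly measurable families $(p_t)_{t\in[0,1]^k}$ of probability densities on $\Theta$ such that
\begin{equation}
p_t(y)\ge c_0,\qquad
\sup_y\norm{t\mapsto p_t(y)}_{C^\alpha}\le L,\qquad
\sup_t\norm{p_t}_{C^\beta}\le L.
\label{eq:class}
\end{equation}
The choice $\beta=0$ allows arbitrary bounded measurable dependence on the parameter.

\subsection{Generators and quantile maps}

Fix an atomless source law on a Euclidean space.
An \emph{affine generator of dimension $q$} consists of measurable functions $a(u)\in\R^d$, $B(u)\in\R^{d\times q}$, and $f(t)\in\R^q$.
As in the finite-sample analysis of \citet{zhai}, its outputs are bounded: for each $t$ we require $a(U)+B(U)f(t)\in[-L,L]^d$ almost surely.
Write $\nu_t$ for the law of this output.
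For $\dist\in\{W_1,W_2,\TV\}$, let $\mathcal E_q(\dist)$ denote either of
\begin{equation}
\sup_{p\in\mathcal P}\inf_{a,B,f}\ \sup_t\dist(\nu_t,p_t),
\qquad
\sup_{p\in\mathcal P}\inf_{a,B,f}\int_{[0,1]^k}\dist(\nu_t,p_t)\,dt.
\label{eq:error}
\end{equation}
We prove every upper bound for the first quantity and every lower bound for the second, so the theorems hold for both.
With $W_1$ and uniform $T(X)$, the second quantity is the worst case of the approximation gap $\Delta_{\mathcal F}$ of \citet{zhai} for their summary Bayesian GAN (SB-GAN), when the critic is ideal and the networks are unrestricted.

Deep Generative Quantile Bayes (DGQB) adds a convexity constraint \citep{kim}.
Its source is spherically uniform on the unit ball of $\R^d$, meaning that the radius and direction are independent and uniform.
We call an affine generator with this source an \emph{affine quantile map} if each $u\mapsto a(u)+B(u)f(t)$ is almost everywhere the gradient of a convex function.
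Let $\mathcal E_q^{Q}$ be \eqref{eq:error} with the infimum restricted to these maps.

\subsection{Products from affine dependence}
\label{sec:idea}

Suppose the summary contains signs $z_1,\ldots,z_j\in\{-1,1\}$.
Draw signs $\sigma_1,\ldots,\sigma_j$ uniformly subject to $\sigma_1\cdots\sigma_j=1$, and return
\begin{equation}
v+h(\sigma_1z_1+\cdots+\sigma_jz_j).
\label{eq:idea}
\end{equation}
This output is affine in $z$, and its law depends on $z$ only through $z_1\cdots z_j$.
The device is additive secret sharing, familiar from randomized encodings \citep{ishai}.
The two possible laws differ by a finite difference of order $j$.

Mixing over $v$ and $h$ produces any small density perturbation whose moments of order less than $j$ vanish.
We show this by dualizing the integral representation that \citet{sendov} used for Whitney's inequality.
The low-order moments are supplied separately, at a cost of about one summary coordinate each.
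We then expand $t\mapsto p_t$ in Walsh functions, which are products of signs, and use one mixture component for each term.
The component weights must be summable.
They are summable when $\alpha>k/2$, by the Cauchy--Schwarz argument in Bernstein's theorem on absolutely convergent Fourier series.

\section{Posterior Accuracy and Summary Dimension}

All limits are taken with the class $\mathcal P$ fixed.

\begin{theorem}[Smooth dependence on the statistic]
\label{thm:smooth}
Let $\alpha>k/2$, $\beta\ge0$, and $\dist\in\{W_1,W_2,\TV\}$.
As $q\to\infty$,
\[
\log\frac1{\mathcal E_q(\dist)}\asymp q\quad\text{if }d=1,
\qquad
\log\frac1{\mathcal E_q(\dist)}\sim\frac{\alpha(d-1)}{kd}\,(d!\,q)^{1/d}\log q\quad\text{if }d\ge2.
\]
\end{theorem}

For example, take any Lipschitz curve in $L^\infty[0,1]$ of densities bounded away from zero.
Up to error $\epsilon$, these densities are one-dimensional projections of a single random vector of dimension $O(\log(1/\epsilon))$.
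The construction approximates the densities uniformly.
It also does not hide information in a high-precision summary.
For any fixed slack in the constant of Theorem~\ref{thm:smooth}, it has $f\in[-1,1]^q$, and the absolute row sums of $[a,B]$ are bounded independently of $q$.

\begin{theorem}[Rough dependence on the statistic]
\label{thm:rough}
Let $\alpha<k/2$, $\beta\ge0$, and $\varrho=\max\{\beta/d,\ \alpha/(k-2\alpha)\}$.
As $q\to\infty$,
\[
\mathcal E_q(\TV)=q^{-\varrho+o(1)},
\qquad
\mathcal E_q(W_s)=q^{-\varrho-1/d+o(1)}\quad(s=1,2).
\]
\end{theorem}

Expanding the density in $q$ basis functions of $t$ gives the exponent $\alpha/k$.
An affine generator replaces $k$ by $k-2\alpha$, and the exponent diverges at the threshold.
By inclusion of H\"older classes, the error at $\alpha=k/2$ already decays faster than every power of $q$.

\begin{theorem}[The cost of convexity]
\label{thm:quantile}
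For every $\alpha>0$ and $\beta\ge0$, there is $C<\infty$ such that $\mathcal E_q^Q(W_1)\ge q^{-C}$ for all large $q$.
\end{theorem}

Thus affinity is a much stronger restriction for DGQB than for SB-GAN.
The posterior determines its quantile map, so a quantile method cannot choose the coupling used in \eqref{eq:idea}.

We next relate $q$ to the number $N$ of simulated training pairs.
Following \citet{zhai}, write $R_p=\E_N\E_XW_2^2\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\}$ for the posterior risk, averaged over training and a fresh observation.
For a target rate $R_p\lesssim N^{-2\rho}$ with $\rho>0$, and for $d\ge2$, put
\[
q_N=\frac1{d!}\left\{\frac{k\rho\log N}{\alpha(d-1)\log\log N}\right\}^d.
\]

\begin{corollary}[Summary dimension for a simulation budget]
\label{cor:budget}
Let $\alpha>k/2$ and $d\ge2$.
\begin{enumerate}
\item[(i)] Suppose a learner returns a statistic $\widehat T(X)\in[0,1]^k$ and a family $\widehat p\in\mathcal P$ with $R_p\le N^{-2\rho}$.
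Without further simulations, its output can be converted to an affine generator with $q=(1+o(1))q_N$ and $R_p\le(1+o(1))N^{-2\rho}$.
\item[(ii)] Let $T(X)$ be uniform.
Any learner that returns an affine generator of dimension $q$ and has $R_p=O(N^{-2\rho})$ uniformly over $\mathcal P$ must use $q\ge(1-o(1))q_N$.
\end{enumerate}
For $d=1$, the necessary and sufficient dimension is of order $\log N$.
\end{corollary}

Hence any polynomial rate attained within $\mathcal P$ is also attained under affinity, with a polylogarithmic summary dimension.
By Lemma~1 of \citet{zhai}, the insufficiency risk of the resulting summary is at most $2R_p$.

Finally, consider posteriors that concentrate as the observation size $n$ grows.
Here we allow $\theta\in\R^d$ and drop the bound on the outputs.
Write $\theta=m_n(X)+r_nY$, where $r_n>0$ is the posterior scale.
Suppose that $Y$ given $X$ has density $p_{n,T_n(X)}$ on $\R^d$, with $T_n(X)\in[0,1]^k$.
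For some $\alpha>k/2$ and all $n,t,y$, assume
\begin{equation}
p_{n,t}(y)\le Le^{-\norm y/L},\qquad
\norm{\log p_{n,\cdot}(y)}_{C^\alpha}+\norm{\nabla_y\log p_{n,t}(y)}\le L(1+\norm y)^L.
\label{eq:tails}
\end{equation}

\begin{corollary}[Concentrating posteriors]
\label{cor:tails}
Under these conditions, there is a constant $C$, independent of $n$, with the following property.
For each $\epsilon\in(0,1/2)$, some sampler of the form \eqref{eq:affine} with $q\le C\log^C(e/\epsilon)$ has $W_2$ error at most $\epsilon r_n$ at every observation.
\end{corollary}

The rescaled posterior need not be approximately Gaussian.
Appendix~\ref{app:construction} gives the construction, Appendix~\ref{app:upper} derives the upper bounds and the corollaries, and Appendix~\ref{app:lower} proves the lower bounds.

\section{An Example}

The difference between the two samplers appears in a single elementary model.
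Let $d=k=1$, let $T(X)$ be uniform, and put $w=(1+t)/5$.
Take $p_t=2w$ on $[0,1/2]$ and $p_t=2(1-w)$ on $(1/2,1]$.
This family satisfies \eqref{eq:class} with $\alpha=1$ and $\beta=0$, so some affine generator has error at most $e^{-cq}$ for large $q$.

Every affine quantile map, in contrast, has $\E_XW_2^2\ge cq^{-3}$.
To see this, recall that in one dimension $W_2$ is the $L^2$ distance between quantile functions.
The true quantile function $Q_w$ is piecewise linear, with one kink at $w$, where its slope changes by at least $5/12$.
Divide $[1/5,2/5]$ into $2(q+1)$ intervals of length $h$.
Let $e_l$ be the second derivative of a fixed smooth bump rescaled to the $l$th interval, normalized in $L^2$.
Integrating by parts twice shows that the functions $w\mapsto\langle Q_w,e_l\rangle$ have disjoint supports and $L^2$ norms of order $h^2$.
The kernel $Q_w(u)$ therefore has $2(q+1)$ singular values of size at least $ch^2$.
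An affine quantile map is a kernel of rank at most $q+1$, so its squared error is at least $c(q+1)h^4\asymp q^{-3}$.

\section{Discussion}

The cost of affinity depends on which function is required to be affine.
For a generator and $\alpha>k/2$, it is enough for the summary to encode low-order posterior moments and the binary digits of a sufficient statistic.
For a quantile map, no summary of comparable dimension suffices.

These results concern what the samplers can represent.
The constants in the construction are large and grow at least exponentially with $k$.
The complexity of the posterior family moves into the law of $(a(U),B(U))$.
We do not bound the smoothness of these coefficient functions, and we do not show that gradient training finds them.
The leading constant for $d=1$ and the exact rate at $\alpha=k/2$ remain open.

\appendix
\section{Construction of Affine Generators}
\label{app:construction}

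In the appendices, $C$ and $c$ are positive constants that may change from line to line.
They depend only on $\mathcal P$ and on auxiliary parameters declared fixed.
We identify an absolutely continuous measure with its density.

\subsection{Affine families}

Call a family $(\nu_t)$ of finite positive measures \emph{affine in $f$} if there is one finite measure on pairs $(a,B)$ whose image under $(a,B)\mapsto a+Bf(t)$ is $\nu_t$ for every $t$.
An affine family of probability measures on $\Theta$ comes from an affine generator, since an atomless source can be mapped to any law on $(a,B)$.

Constant families are affine.
A sum of affine families is affine in the union of their summary coordinates.
We also use a \emph{gluing rule}.
Suppose all the $\nu_t$ have the same positive mass, and the index set is partitioned into $K$ sets $S$, on each of which the family is affine with $q$ coordinates.
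Then the whole family is affine with $K(q+1)$ coordinates.
Indeed, normalize the mass, draw the pairs $(a_S,B_S)$ independently, and return $\sum_S\mathbf1_S(t)\{a_S+B_Sf_S(t)\}$.

\subsection{Finite differences and high-order moments}

Fix an integer $r\ge2$, and let $Z$ be uniform on the unit sphere of $\R^{r+1}$.
Let $\mathsf P_j$ be the Gegenbauer polynomials, which are orthogonal for the law of $Z_1$, normalized by $\mathsf P_j(1)=1$.
We use the following standard facts \citep{muller}.
The variable $Z_1$ has a bounded density, $|\mathsf P_j|\le1$ on $[-1,1]$, and $\E\mathsf P_j(Z_1)^2\ge(j+1)^{-r}$.
For unit vectors $e,s$ and continuous $F$, the Funk--Hecke formula states that
\begin{equation}
\E[\mathsf P_j(e^\top Z)F(s^\top Z)]=\mathsf P_j(e^\top s)\,\E[\mathsf P_j(Z_1)F(Z_1)].
\label{eq:funk}
\end{equation}

Let $\phi_1$ be the density of $(1+Z_1)/2$, and put $P_j(y)=\mathsf P_j(2y-1)$.
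On $\Theta$, write $\phi(y)=\prod_i\phi_1(y_i)$ and $P_\gamma(y)=\prod_iP_{\gamma_i}(y_i)$.
Define operators on bounded functions on $[0,1]$ and on $\Theta$, respectively, by
\[
A_jg=\frac{\int_0^1gP_j}{\E\mathsf P_j(Z_1)^2}\,\phi_1P_j,
\qquad
\Pi_j=\sum_{|\gamma|<j}A_{\gamma_1}\otimes\cdots\otimes A_{\gamma_d}.
\]
Then $\Pi_jg$ has the same moments of order less than $j$ as $g$.

\begin{claim}[Representation by finite differences]
\label{claim:diff}
For each $j\ge1$, there are random vectors $v,h_1,\ldots,h_j\in\R^d$ and a linear map $g\mapsto w_g$, from bounded measurable functions on $\Theta$ to random variables on the same probability space, with the following properties.
Let $\sigma_1,\ldots,\sigma_j$ be uniform signs, independent of each other and of that space, and put $Y=v+\sum_i\sigma_ih_i$.
Then $Y\in\Theta$, the density of $Y$ is at most $C^j$, $|w_g|\le C^j\norm g_\infty$, and for every continuous $F$,
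\begin{equation}
\int_\Theta F\,(g-\Pi_jg)=\E[w_g\,\sigma_1\cdots\sigma_j\,F(Y)].
\label{eq:diff}
\end{equation}
\end{claim}

The bound involves only $\norm g_\infty$, which is why Theorem~\ref{thm:smooth} needs no smoothness in the parameter.
Identity \eqref{eq:sendov} below is Sendov's representation, which we rederive.

\begin{proof}
First let $d=1$, and suppose $g$ is orthogonal to all polynomials of degree less than $j$.
Put $\eta=1/(j+1)$.
Take $V$ uniform on $[0,1)$ and $H$ uniform on $(0,\eta)$, independently, and set
\[
l=\lfloor V/\eta\rfloor,\qquad v=V+(j/2-l)H,\qquad h_1=\cdots=h_j=H/2.
\]
If exactly $i$ of the signs are positive, then $Y=V+(i-l)H\in[0,1]$.
Given $H$ and the signs, this is a piecewise translation of $V$ with $j+1$ pieces.
The density of $Y$ is therefore at most $j+1$.

Let $\Phi$ be an antiderivative of $F$.
For $\tau\in[0,\eta)$, let $I_\tau$ be the polynomial of degree at most $j$ that interpolates $\Phi$ at $x_i=\tau+i\eta$, $0\le i\le j$.
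Write $e_{i,\tau}$ for the Lagrange basis at these nodes.
Define $\varphi$ on $[0,1)$ by $\varphi(x_l)=F(x_l)-I_\tau'(x_l)$.
For $i\ne l$,
\[
e_{i,\tau}'(x_l)=\frac{(-1)^{i-l}\binom ji}{\binom jl(x_l-x_i)},
\qquad
\frac{\Phi(x_i)-\Phi(x_l)}{x_i-x_l}=\E F(x_l+(i-l)H).
\]
Since $I_\tau'(x_l)=\sum_{i\ne l}e_{i,\tau}'(x_l)\{\Phi(x_i)-\Phi(x_l)\}$, we obtain
\begin{equation}
\varphi(V)=(-1)^{j-l}\,2^j\binom jl^{-1}\E[\sigma_1\cdots\sigma_jF(Y)\mid V].
\label{eq:varphi}
\end{equation}

Differentiating $I_\tau(\tau+i\eta)=\Phi(\tau+i\eta)$ in $\tau$ gives $\partial_\tau I_\tau=\sum_i\varphi(\tau+i\eta)e_{i,\tau}$.
Hence, for $y=\tau+l\eta$,
\begin{equation}
F(y)=I_0'(y)+\varphi(y)+\sum_{i=0}^j\int_0^\tau\varphi(s+i\eta)\,e_{i,s}'(y)\,ds.
\label{eq:sendov}
\end{equation}
The last term has the form $\int_0^1\kappa(y,x)\varphi(x)\,dx$, where
\[
|\kappa|\le\max_i\frac{j(j+1)^j}{i!\,(j-i)!}\le C^j.
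\]
Integrate \eqref{eq:sendov} against $g$.
The polynomial $I_0'$ contributes zero, and \eqref{eq:varphi} gives $\int Fg=\E[w_g\sigma_1\cdots\sigma_jF(Y)]$ with
\[
w_g=(-1)^{j-l}\,2^j\binom jl^{-1}\Big\{g(V)+\int_0^1g(y)\kappa(y,V)\,dy\Big\}.
\]
The same identity holds for $j=0$ with $Y=V$ and $w_g=g(V)$.

Now let $d$ and $g$ be arbitrary, and put $A_{\ge j}=\mathrm{Id}-\sum_{i<j}A_i$.
The ranges of $A_j$ and $A_{\ge j}$ are orthogonal to polynomials of degree less than $j$.
Telescoping over the coordinates gives
\[
\mathrm{Id}-\Pi_j=\sum_{s=1}^d\ \sum_{\gamma_1+\cdots+\gamma_{s-1}<j}
A_{\gamma_1}\otimes\cdots\otimes A_{\gamma_{s-1}}\otimes
A_{\ge j-\gamma_1-\cdots-\gamma_{s-1}}\otimes\mathrm{Id}^{\otimes(d-s)}.
\]
There are at most $dj^{d-1}$ terms, each with operator norm at most $C^j$ for the uniform norm.
Each term has orders $j_1,\ldots,j_d\ge0$ with sum $j$ such that its range is orthogonal, in coordinate $i$, to polynomials of degree less than $j_i$.
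Apply the one-dimensional identity in each coordinate in turn, using $j_i$ signs and independent randomness.
By Fubini's theorem, this represents the term in the form \eqref{eq:diff}.
The weight is linear in $g$ and bounded by $C^j\norm g_\infty$, and the density of $Y$ is at most $\prod_i(j_i+1)\le2^j$.
Finally, choose one term uniformly at random and multiply its weight by the number of terms.
\end{proof}

For fixed $j$, let $\mu_g$ be the law of $Y$ weighted by $|w_g|$, so that $\int F\,d\mu_g=\E[|w_g|F(Y)]$.
Let $z_1(t),\ldots,z_j(t)$ be coordinates of $f$ with values in $\{-1,1\}$, with repetitions allowed.

\begin{claim}[Products of signs]
\label{claim:parity}
The family $\mu_g+z_1(t)\cdots z_j(t)\,(g-\Pi_jg)$ is affine in $f$.
\end{claim}

The cost of the product is the background measure $\mu_g$, which does not depend on $t$.

\begin{proof}
Weight the probability space by $|w_g|+w_g\sigma_1\cdots\sigma_j\ge0$, and return $v+\sum_i\sigma_iz_i(t)h_i$.
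This output is affine in $f(t)$.
The substitution $\sigma_i\mapsto\sigma_iz_i(t)$ preserves the uniform law of the signs.
The integral of $F$ under the output measure is therefore
\[
\E[|w_g|F(Y)]+z_1(t)\cdots z_j(t)\,\E[w_g\sigma_1\cdots\sigma_jF(Y)],
\]
and \eqref{eq:diff} completes the proof.
\end{proof}

\subsection{Low-order moments}

Let $\Gamma$ be a finite set of nonzero multi-indices.
For $\gamma\in\Gamma$, let $c_\gamma(t)$ be a measurable function with $|c_\gamma|\le\bar c_\gamma$, where $\bar c_\gamma>0$.

\begin{claim}[Prescribing low-order moments]
\label{claim:moments}
There is a function $\mu$, independent of $t$, with $0\le\mu\le\sum_\gamma C^{|\gamma|}\bar c_\gamma$, such that
\[
\mu+\phi\sum_{\gamma\in\Gamma}c_\gamma(t)P_\gamma
\]
is affine with $(r+1)\lceil|\Gamma|/r\rceil$ coordinates.
\end{claim}

For large $r$, this uses about one coordinate per moment, as the sharp constant requires.

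\begin{proof}
For $\gamma\in\Gamma$, choose $i$ with $j=\gamma_i\ge1$.
The roots of $\mathsf P_j$ lie in $(-1,1)$ and $\mathsf P_j(1)=1$, so its leading coefficient is at least $2^{-j}$.
By the extremal property of Chebyshev polynomials, its range on $[-r^{-1/2},r^{-1/2}]$ is an interval $[\kappa_j-\rho_j,\kappa_j+\rho_j]$ with $\rho_j\ge(4\sqrt r)^{-j}$.
Put $\lambda_\gamma=\bar c_\gamma/\rho_j$, and let $s_\gamma(t)$ be the smallest point of $[-r^{-1/2},r^{-1/2}]$ with
\[
\mathsf P_j(s_\gamma(t))=\kappa_j+c_\gamma(t)/\lambda_\gamma.
\]
Arrange the $s_\gamma(t)$ in groups of at most $r$, and complete each group to a unit vector in $\R^{r+1}$.
These vectors form the summary.

Let $s(t)$ be the vector containing $s_\gamma(t)$, and let $e$ be the basis vector with $e^\top s(t)=s_\gamma(t)$.
Draw $Z$, and draw $y_l$ with density $\phi_1$ for $l\ne i$, all independently.
Weight their law by
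\[
\lambda_\gamma\Big\{1+\mathsf P_j(e^\top Z)\prod_{l\ne i}P_{\gamma_l}(y_l)\Big\}\ge0,
\]
and return $y$ with $y_i=\{1+Z^\top s(t)\}/2$.
By \eqref{eq:funk}, the output has density
\[
\lambda_\gamma\phi\,\{1+\mathsf P_j(s_\gamma(t))P_\gamma\}
=\lambda_\gamma\phi\,(1+\kappa_jP_\gamma)+c_\gamma(t)\,\phi P_\gamma.
\]
Summing over $\gamma$ proves the claim.
\end{proof}

\subsection{Multiscale assembly}

Put $\ell=\lceil\alpha\rceil-1$.
Let $M\ge1$, and let $1\le b_0\le\cdots\le b_M$ be integers satisfying
\begin{equation}
2^{-b_0}+\sum_{m=1}^MC_*^m\,2^{k(b_m-b_0)/2-\alpha b_{m-1}}\le\frac1{C_*},
\label{eq:condition}
\end{equation}
where $C_*\ge2$ is a sufficiently large constant depending only on $\mathcal P$ and $r$.

\begin{proposition}[Uniform approximation under affinity]
\label{prop:main}
Under \eqref{eq:condition}, for every $p\in\mathcal P$ there are probability densities $\widetilde p_t$ on $\Theta$ with $\sup_t\norm{\widetilde p_t-p_t}_\infty\le C2^{-\alpha b_M}$, such that the family $\widetilde p_t-c_0/2$ is affine with
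\begin{equation}
q\le\Big(1+\frac1r\Big)\binom{M+\ell+d}{d}+C2^{kb_0}\Big(b_M+\sum_{m=1}^M2^{k(b_m-b_{m-1})}\Big).
\label{eq:count}
\end{equation}
\end{proposition}

In particular, $\widetilde p_t\ge c_0/2$, and $\widetilde p_t$ is itself affine.
The first term in \eqref{eq:count} counts moments and the second counts signs.

\begin{proof}
\emph{Expansion.}
Truncate each coordinate of $t$ to its first $\lceil\alpha\rceil b_M$ binary digits, writing $1=0.111\ldots$.
This changes $p_t$ uniformly by at most $C2^{-\alpha b_M}$, so it suffices to treat the resulting finite grid.

Let $t^{(m)}$ be the truncation of $t$ to $b_m$ digits.
Let $p^{(m)}_t(y)$ be the Taylor polynomial of degree $\ell$ of $t\mapsto p_t(y)$ about $t^{(m)}$, and put $p_t^{(-1)}=p_{t^{(0)}}$.
Differentiation under the integral shows that all these functions integrate to one in $y$.
We take $\widetilde p_t=p_t^{(M)}$, which has the stated accuracy.

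With $\tau_m=2^{b_m}(t-t^{(m)})\in[0,1]^k$, write
\begin{equation}
p^{(m)}_t-p^{(m-1)}_t=\sum_{|e|\le\ell}\tau_m^e\,g_{m,e}(t^{(m)},\cdot),
\qquad0\le m\le M,
\label{eq:increment}
\end{equation}
where $e$ is a multi-index.
Put $\delta_0=2^{-b_0}$ and $\delta_m=2^{-\alpha b_{m-1}}$ for $m\ge1$.
By Taylor's theorem, the polynomial in \eqref{eq:increment} is bounded by $C\delta_m$ for all $\tau_m\in[0,1]^k$.
Equivalence of norms on polynomials of degree $\ell$ gives $|g_{m,e}|\le C\delta_m$.
We split each increment using $\Pi_{j_m}$, where $j_m=m+\ell+1$.

\emph{High-order part.}
Fix the value of $t^{(0)}$, and encode each binary digit of $t$ as a sign.
Block $i$ consists of the digits in positions $b_{i-1}+1,\ldots,b_i$ of all $k$ coordinates.
Use as summary coordinates all the digit signs and all products of signs within a single block, including the empty product $1$.
There are at most $k\lceil\alpha\rceil b_M+\sum_i2^{k(b_i-b_{i-1})}$ of these.

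Fix $m$ and $e$.
The variable $t^{(m)}$ takes $K_m=2^{k(b_m-b_0)}$ values, and its Walsh expansion gives
\[
g_{m,e}(t^{(m)},\cdot)=\sum_\chi\chi(t)\,g_\chi.
\]
Each of the $K_m$ characters $\chi$ is a product of $m$ summary coordinates, one from each of the first $m$ blocks.
Each entry of $\tau_m$ is a linear combination of $1$ and the digit signs, with absolute coefficients summing to at most one.
Therefore $\tau_m^e=\sum_\zeta\lambda_\zeta\zeta(t)$, where $\sum_\zeta|\lambda_\zeta|\le1$ and each $\zeta$ is a product of $\ell$ summary coordinates.
After one further factor $1$ is added, $\chi\zeta$ is a product of $j_m$ summary coordinates.

Apply Claim~\ref{claim:parity} with $j=j_m$ to each function $\lambda_\zeta g_\chi$.
By linearity of $g\mapsto w_g$, the numbers $w_{g_\chi}$ are the Walsh coefficients of $t^{(m)}\mapsto w_{g_{m,e}(t^{(m)},\cdot)}$ at every point of the probability space.
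The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{\chi,\zeta}|w_{\lambda_\zeta g_\chi}|
\le K_m^{1/2}\Big(\sum_\chi w_{g_\chi}^2\Big)^{1/2}
\le C^{m+1}K_m^{1/2}\delta_m.
\]
Multiply by the density bound in Claim~\ref{claim:diff}, and sum over $m$ and $e$.
It follows that, on the set where $t^{(0)}$ is fixed, the family
\[
\nu_t^{\rm high}=\mu_{t^{(0)}}+\sum_{m=0}^M(\mathrm{Id}-\Pi_{j_m})(p_t^{(m)}-p_t^{(m-1)})
\]
is affine, for a background density with $0\le\mu_{t^{(0)}}\le\sum_mC^{m+1}K_m^{1/2}\delta_m$.

\emph{Low-order part.}
Each increment has integral zero, so
\[
\sum_{m=0}^M\Pi_{j_m}(p_t^{(m)}-p_t^{(m-1)})
=\phi\sum_{1\le|\gamma|\le M+\ell}c_\gamma(t)P_\gamma,
\qquad
|c_\gamma|\le\sum_{m:\,j_m>|\gamma|}C^{m+1}\delta_m.
\]
Apply Claim~\ref{claim:moments} once, for all $t$ together.
Adding a background $0\le\mu\le\sum_mC^{m+1}\delta_m$ turns this sum into an affine family $\nu_t^{\rm low}$.

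\emph{Positivity.}
For large $C_*$, condition \eqref{eq:condition} gives $\mu+\mu_{t^{(0)}}\le c_0/4$.
We have
\[
\widetilde p_t-\frac{c_0}2
=\nu_t^{\rm low}+\Big[\nu_t^{\rm high}+\Big(p_{t^{(0)}}-\frac{c_0}2-\mu-\mu_{t^{(0)}}\Big)\Big].
\]
The term in parentheses is at least $c_0/4$ and depends only on $t^{(0)}$.
Thus the family in brackets is affine for each of the $2^{kb_0}$ values of $t^{(0)}$.
Its mass is $1-c_0/2-\int\mu$ for every $t$, so the gluing rule applies.
Adding the coordinates of $\nu_t^{\rm low}$ gives \eqref{eq:count}.
\end{proof}

All summary coordinates in this proof lie in $[-1,1]$, and the absolute row sums of $[a,B]$ are at most $C2^{kb_0}$.
Since $b_0$ is fixed in Appendix~\ref{app:smooth-upper}, this proves the remark following Theorem~\ref{thm:smooth}.

\section{Upper Bounds and Their Consequences}
\label{app:upper}

We use the following standard transport estimate; compare \citet{peyre}.
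Suppose two densities $g,g'\ge c$ on $\Theta$ give equal mass to each of $D$ congruent subcubes.
Then
\begin{equation}
W_2(g,g')\le CD^{-1/d}\norm{g-g'}_\infty.
\label{eq:transport}
\end{equation}
Indeed, on each subcube solve the Neumann problem $\Delta u=g-g'$.
The velocity $\nabla u/\{(1-s)g+sg'\}$ transports $g$ to $g'$ as $s$ runs from $0$ to $1$.
By the Benamou--Brenier formula and the Poincar\'e inequality, its squared cost is at most $c^{-1}\norm{\nabla u}_2^2\le CD^{-2/d}\norm{g-g'}_2^2$, with norms taken on the subcube.
Summing over subcubes gives \eqref{eq:transport}.

\subsection{Upper bound in Theorem~\ref{thm:smooth}}
\label{app:smooth-upper}

By \eqref{eq:transport} with $D=1$, Proposition~\ref{prop:main} bounds all three distances by $C2^{-\alpha b_M}$.
The sum in \eqref{eq:condition} equals
\begin{equation}
2^{-\alpha b_0}\sum_{m=1}^MC_*^m\,2^{\alpha(b_m-b_{m-1})-(\alpha-k/2)(b_m-b_0)}.
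\label{eq:series}
\end{equation}

For $d=1$, take $r=2$ and $b_m=b_0+m\lambda$, where the integer $\lambda$ satisfies $C_*2^{-(\alpha-k/2)\lambda}\le1/2$.
The series converges, so one sufficiently large $b_0$ gives \eqref{eq:condition} for all $M$.
Then $q\le CM$, and the error is at most $C2^{-\alpha\lambda M}$.

For $d\ge2$, fix $r$ and take
\[
b_m-b_{m-1}=\Big\lceil\Big(1-\frac1r\Big)\frac{d-1}k\log_2(m+1)\Big\rceil.
\]
Then $b_m-b_0\sim(1-1/r)(d-1)k^{-1}m\log_2m$.
The series \eqref{eq:series} again converges, and a fixed $b_0$ suffices.
The second term of \eqref{eq:count} is $O(M^{1+(1-1/r)(d-1)})=o(M^d)$.
We can therefore take $M\sim\{d!\,q/(1+1/r)\}^{1/d}$, which gives
\[
\log\frac1{\mathcal E_q}\ge(1-o(1))\,\frac{1-1/r}{(1+1/r)^{1/d}}\,
\frac{\alpha(d-1)}{kd}\,(d!\,q)^{1/d}\log q.
\]
Letting $r\to\infty$ proves the upper bound. \qed

\subsection{Mixtures with varying weights}

The weights in a sum of affine families cannot depend on $t$.
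We remove this restriction by a dyadic allocation, following the idea of \citet{knuth}.
Let $(w_1(t),\ldots,w_J(t))$ be a measurable probability vector, let $\nu_{i,t}$ be probability measures, and let $s\ge1$ be an integer.

\begin{claim}[Varying mixture weights]
\label{claim:mixture}
The mixture $\sum_iw_i(t)\nu_{i,t}$ is within total variation $2^{-s}$ of an affine family of probability measures, with
\begin{enumerate}
\item[(i)] $(Js+1)(A+d)$ coordinates, if the components do not depend on $t$ and are translates of $A$ fixed laws;
\item[(ii)] $(Js+1)J(q+1)$ coordinates, if each component is affine with $q$ coordinates.
\end{enumerate}
\end{claim}

\begin{proof}
In round $m=1,\ldots,s$, create $J$ slots, each of mass $2^{-m}/J$.
Assign each slot to the first component whose unallocated weight is at least that mass.
At the start of round $m$, the unallocated weights total $2J$ slot masses.
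Rounding each of them down loses less than $J$ slot masses in all, so every slot can be assigned.
Assign one last slot, of mass $2^{-s}$, to component $1$.

The slot masses do not depend on $t$, and the resulting mixture has total variation error at most $2^{-s}$.
In case (i), a slot is affine in the $A$ indicators of its law and the $d$ entries of its translation.
In case (ii), apply the gluing rule to each slot.
\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:rough}}

We give one construction for each term in $\varrho$.
Both divide $\Theta$ into $D$ congruent subcubes and use Claim~\ref{claim:mixture}(i) with $s=\lceil C\log D\rceil$.
This takes $O(D\log D)$ coordinates.
For large $C$, the added error is negligible in total variation, and also in $W_2$ because $W_2^2\le d\,\TV$ on $\Theta$.

First suppose $\beta>0$.
On each subcube, replace $p_t$ by its Taylor polynomial in $y$ of degree $\lceil\beta\rceil-1$, and add the constant that restores the mass of the subcube.
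The uniform error is at most $CD^{-\beta/d}$.
After the subcube is rescaled to unit size, the nonconstant coefficients are $O(D^{-1/d})$.
Since $p_t\ge c_0$, the polynomial has positive coefficients in the tensor Bernstein basis for large $D$.
The approximation is therefore a mixture of $O(D)$ translates of $O(1)$ laws.
Claim~\ref{claim:mixture} and \eqref{eq:transport} give the bounds with exponent $\beta/d$.

For the other exponent, take $r=2$ and $b_m=b_0+m\lambda$ for a fixed integer $\lambda\ge1$, and let $b_0\to\infty$.
By \eqref{eq:series}, condition \eqref{eq:condition} holds with
\[
M=\frac{\alpha b_0}{(k/2-\alpha)\lambda+\log_2C_*}-O(1).
\]
Proposition~\ref{prop:main} uses $O(b_02^{kb_0})$ coordinates and has uniform error $\delta=C2^{-\alpha b_M}$.
Take $D\asymp2^{kb_0}$, and let $\bar g_t$ be the piecewise constant function obtained by averaging $p_t-\widetilde p_t$ over each subcube.
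Then
\[
\widetilde p_t+\bar g_t=(\widetilde p_t-c_0/2)+(c_0/2+\bar g_t)
\]
is uniformly within $2\delta$ of $p_t$ and has the same subcube masses.
The first summand is affine.
For small $\delta$, the second is $c_0/2$ times a mixture of uniform laws on subcubes, so Claim~\ref{claim:mixture} applies.
We obtain errors $O(\delta)$ in total variation and $O(\delta D^{-1/d})$ in $W_2$, with $O(D\log D)$ coordinates.
Finally,
\[
\lim_{\lambda\to\infty}\lim_{b_0\to\infty}\frac{\log(1/\delta)}{\log D}
=\frac\alpha k\Big(1+\frac{\alpha}{k/2-\alpha}\Big)=\frac\alpha{k-2\alpha},
\]
which proves the upper bound. \qed

\subsection{Proof of Corollary~\ref{cor:budget}}

For $d\ge2$, inverting Theorem~\ref{thm:smooth} shows that the least $q$ with $\mathcal E_q\le\epsilon$ satisfies
\[
q\sim\frac1{d!}\left\{\frac{k\log(1/\epsilon)}{\alpha(d-1)\log\log(1/\epsilon)}\right\}^d.
\]
For $d=1$, it is of order $\log(1/\epsilon)$.
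For (i), apply the construction to $\widehat p$ with $\epsilon=N^{-\rho}/\log N$, and compose its summary with $\widehat T$.
The approximation is uniform in $t$, so $R_p^{1/2}$ increases by at most $\epsilon$.
For (ii), Jensen's inequality shows that $\sup_{\mathcal P}R_p$ is at least the square of the second quantity in \eqref{eq:error} for $W_2$. \qed

\subsection{Proof of Corollary~\ref{cor:tails}}

We suppress $n$.
By the tail bound, conditioning $p_t$ on $[-R,R]^d$, with $R=C\log(e/\epsilon)$, changes it by at most $\epsilon/2$ in $W_2$.
Put $A=L(1+\sqrt dR)^L$.
Divide $[-R,R]^d$ into cubes with side of order $1/A$, and divide $[0,1]^k$ into cubes with side of order $A^{-1/\min(1,\alpha)}$.
Both partitions have size polynomial in $R$.

Take one cube from each partition and rescale both to unit size.
By \eqref{eq:tails}, after a constant is subtracted, $\log p_t(y)$ has bounded $C^\alpha$ norm in $t$, uniformly in $y$.
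The law conditioned on the parameter cube therefore satisfies \eqref{eq:class} with $\beta=0$ and constants independent of $n$ and $\epsilon$.
The construction for Theorem~\ref{thm:smooth} approximates it, within that cube, to total variation $\eta$ with $O(\log^d(1/\eta))$ coordinates.

Glue over the cubes in $t$, and then apply Claim~\ref{claim:mixture}(ii) to the cubes in $y$ with $s=\lceil\log_2(1/\eta)\rceil$.
The resulting dimension is polynomial in $R$ and $\log(1/\eta)$.
The total variation error is at most $2\eta$, so the squared $W_2$ error is at most $8dR^2\eta$.
Take $\eta=\epsilon^2/(32dR^2)$.
Finally, multiply the output by $r_n$ and add $m_n(X)$, which takes $d$ more coordinates. \qed

\section{Lower Bounds}
\label{app:lower}

\subsection{Reduction to finitely many posteriors}

Fix a smooth function $\omega$ with compact support in $(0,1)^k$, such that $|\omega|\le1$, $\int\omega=0$, and $\omega=1$ on a set of volume $1/4$.
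Divide $[0,1]^k$ into $K$ congruent cubes, and let $\omega_i$ be the copy of $\omega$ on the $i$th cube.
Given densities $g_1,\ldots,g_K$ on $\Theta$, the family $p_t=1+\sum_i\omega_i(t)(g_i-1)$ belongs to $\mathcal P$ whenever
\begin{equation}
K^{\alpha/k}\norm{g_i-1}_\infty+\norm{g_i-1}_{C^\beta}\le c\quad\text{for all }i.
\label{eq:member}
\end{equation}
When $T(X)$ is uniform, all these families have the uniform prior.

Suppose an affine generator has integrated error at most $\epsilon$ for this family.
In each set $\{\omega_i=1\}$, choose a summary value $s_i$ whose error is at most the average on that set.
The outputs $Y_i=a(U)+B(U)s_i$ satisfy
\begin{equation}
\frac1K\sum_{i=1}^K\dist\{\Law(Y_i),g_i\}\le4\epsilon.
\label{eq:average}
\end{equation}
This choice is also possible when the summary depends on all of $X$, so the lower bounds cover that case.

Among the vectors $(1,s_i)$, choose a basis of their span with maximal volume.
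By Cramer's rule, every $(1,s_i)$ has coefficients in $[-1,1]$ in this basis.
After padding with zero coefficients, there are indices $i_0,\ldots,i_q$ with
\begin{equation}
Y_i=\sum_{m=0}^qc_{im}Y_{i_m},\qquad|c_{im}|\le1.
\label{eq:span}
\end{equation}
In each proof below, we suppose that error $\epsilon$ is attainable for every member of a finite collection of such families, and obtain a contradiction by counting.

\subsection{Lower bound in Theorem~\ref{thm:smooth}}

We use the following form of the theorem of \citet{warren}; see \citet{goldberg}.
If $m\ge v$, then $m$ real polynomials of degree at most $J$ in $v$ variables take at most $(8eJm/v)^v$ sign patterns in $\{-1,0,1\}^m$.
\citet{maiorov} used such counts to prove lower bounds for ridge functions.

Fix $\kappa\in(0,1/4)$.
Let $J$ be the least integer for which $D=\binom{J+d}d-1$ satisfies $(1-2\kappa)D\ge q+2$.
Let $\psi_\gamma$, $1\le|\gamma|\le J$, be the $D$ nonconstant orthonormal tensor Legendre polynomials on $\Theta$ of total degree at most $J$.
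Markov's polynomial inequality gives $\norm{\psi_\gamma}_{C^\beta}\le J^C$.
By Chebyshev's bound on polynomial growth, their Lipschitz constants on $[-L,L]^d$ are at most $C_1^J$ for a constant $C_1$.
Put
\[
P=D\binom{q+1+J}J,\qquad H=\big\lceil\{16e(J+1)D\}^{1/\kappa}\big\rceil,
\]
and let $K$ be the least $k$th power of an integer with $K\ge P$.
For $\xi\in\{1,\ldots,H\}^{K\times D}$, take
\[
g_i=1+\frac\delta H\sum_\gamma\xi_{i\gamma}\psi_\gamma,
\qquad\delta=J^{-C}K^{-\alpha/k},
\]
with $C$ large enough for \eqref{eq:member}.

Suppose every $\xi$ admits a generator with $W_1$ error at most $\epsilon<\kappa\delta/(8HC_1^J)$.
By \eqref{eq:span} and boundedness of the outputs, $\E\psi_\gamma(Y_i)=\Psi_\gamma(c_{i0},\ldots,c_{iq})$ for a polynomial $\Psi_\gamma$ of degree at most $J$.
The polynomials $\Psi_\gamma$ have $P$ coefficients in total.
By \eqref{eq:average} and Markov's inequality, all but at most $\kappa K$ rows $i$ satisfy
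\[
\Big|\Psi_\gamma(c_{i0},\ldots,c_{iq})-\frac{\delta\xi_{i\gamma}}H\Big|
\le\frac{4\epsilon C_1^J}\kappa<\frac\delta{2H}
\quad\text{for every }\gamma.
\]
These rows of $\xi$ are determined by the signs of
\[
\Psi_\gamma(c_{i0},\ldots,c_{iq})-\delta(h+1/2)/H,\qquad h=1,\ldots,H.
\]
Regard these $KDH$ expressions as polynomials of degree at most $J+1$ in the $c_{im}$ and the coefficients of the $\Psi_\gamma$.
There are at most $(q+2)K$ variables.
Counting the exceptional sets of rows, their entries, and the sign patterns gives
\[
H^{KD}\le2^KH^{\kappa KD}\{8e(J+1)DH\}^{(q+2)K}
<H^{\kappa KD+(1+\kappa)(1-2\kappa)KD}\le H^{KD}.
\]
This is a contradiction.
Since $H\le J^C$ and $K\le2^kP$, we conclude that
\[
\log\frac1{\mathcal E_q(W_1)}\le\frac\alpha k\log\binom{q+1+J}J+O(J).
\]

For $d=1$, we have $J\asymp q$, and the right side is $O(q)$.
For $d\ge2$, we have $J\sim\{d!\,q/(1-2\kappa)\}^{1/d}$ and
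\[
\log\binom{q+1+J}J\le J\log\frac{e(q+1+J)}J=(1+o(1))\frac{d-1}dJ\log q.
\]
Letting $\kappa\downarrow0$ gives the stated constant.
The bounds for the other distances follow from $W_1\le W_2$ and $W_1\le2L\sqrt d\,\TV$. \qed

\subsection{Lower bound in Theorem~\ref{thm:rough}}

We compress the generator by sampling its source, as in Maurey's empirical method \citep{pisier}.
Fix a smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$, $\int\psi=0$, and $c_\psi=\int\psi^2>0$.
Let $\psi_1,\ldots,\psi_D$ be its copies on $D$ congruent subcubes of $\Theta$, extended by zero to $\R^d$.
For $\xi\in\{-1,1\}^{K\times D}$, take
\begin{equation}
g_i=1+\delta\sum_{l=1}^D\xi_{il}\psi_l,
\qquad\text{so that}\qquad
\int\psi_lg_i=\frac{c_\psi\delta}D\,\xi_{il}.
\label{eq:bumps}
\end{equation}
Condition \eqref{eq:member} holds if $\delta(K^{\alpha/k}+D^{\beta/d})\le c$.
Choose
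\[
D\asymp q\log^2q,\qquad K\asymp D^{\varrho k/\alpha},\qquad\delta=cD^{-\varrho}.
\]
Since $\varrho\ge\alpha/(k-2\alpha)$, we have $D\delta^{-2}\le CK$.

Suppose every $\xi$ admits a generator with error at most $c'\delta$ in total variation, or at most $c'\delta D^{-1/d}$ in $W_1$.
Each sum $\sum_l\pm\psi_l$ is bounded by one and is $CD^{1/d}$-Lipschitz.
For small $c'$, \eqref{eq:average} therefore gives
\[
\frac1K\sum_{i,l}\Big|\E\psi_l(Y_i)-\frac{c_\psi\delta}D\xi_{il}\Big|\le\frac{c_\psi\delta}{12}.
\]
Replace the expectations by averages over $R=\lceil144D/(c_\psi\delta)^2\rceil$ independent source draws.
Because $\sum_l\psi_l^2\le1$, the expected increase of the left side is at most
\[
\frac1K\sum_{i,l}\sqrt{\frac{\E\psi_l(Y_i)^2}R}\le\sqrt{\frac DR}\le\frac{c_\psi\delta}{12}.
\]
Fix draws for which this bound holds and all outputs lie in $[-L,L]^d$.

By \eqref{eq:span}, all the averages are determined by the $(q+1)K$ numbers $c_{im}$ and the $(q+1)Rd$ sampled coordinates of $Y_{i_0},\ldots,Y_{i_q}$.
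Round these numbers to a grid of mesh $c''\delta/\{(q+1)D\}$.
For small $c''$, the Lipschitz bound shows that rounding adds at most another $c_\psi\delta/12$.
The total is at most $c_\psi\delta/4$, so the signs of the rounded averages agree with $\xi$ in at least $3KD/4$ entries.

The rounded numbers are described by at most $Cq(K+R)\log q\le CqK\log q$ bits.
A Hamming ball of radius $KD/4$ contains at most $2^{0.82KD}$ sign matrices.
Thus $0.18\,KD\le CqK\log q$, which is false for large $q$.
We conclude that
\[
\mathcal E_q(\TV)\ge c(q\log^2q)^{-\varrho},
\qquad
\mathcal E_q(W_2)\ge\mathcal E_q(W_1)\ge c(q\log^2q)^{-\varrho-1/d},
\]
which proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:quantile}}

Write $Q_\mu$ for the vector quantile map of a law $\mu$.
By Brenier's theorem, it is the almost everywhere unique gradient of a convex function that transports the source to $\mu$.
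For the spherically uniform source and laws $\mu,\mu'$ supported in a fixed compact set, \citet[Theorem~1.11]{letrouit} prove
\begin{equation}
\norm{Q_\mu-Q_{\mu'}}\le CW_1(\mu,\mu')^{1/(6d)},
\label{eq:stability}
\end{equation}
where the norm is that of $L^2$ under the source law.

Use the densities \eqref{eq:bumps}, now with $K\asymp D\asymp q^2$ and $\delta=c\min\{K^{-\alpha/k},D^{-\beta/d}\}$.
Testing against a single $\psi_l$ shows that densities with different sign rows are at $W_1$ distance at least $\Delta=c\delta D^{-1-1/d}\ge q^{-C}$.
Their quantile maps are therefore at least $\Delta$ apart in $L^2$.

Suppose every $\xi$ admits an affine quantile map with $W_1$ error at most $\epsilon$.
Each $Y_i$ is the quantile map of its own law.
By \eqref{eq:average} and \eqref{eq:stability}, $\norm{Y_i-Q_{g_i}}\le\eta$, where $\eta=C(K\epsilon)^{1/(6d)}$.
Then \eqref{eq:span} gives
\[
\Big\|Q_{g_i}-\sum_{m=0}^qc_{im}Q_{g_{i_m}}\Big\|\le(q+2)\eta.
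\]
Assume that $(q+2)\eta\le\Delta/5$.
Round the $c_{im}$ to a grid of mesh $\Delta/\{5\sqrt d(q+1)\}$.
The distance above remains at most $2\Delta/5$, so the rounded sum determines row $i$ of $\xi$.

Hence $\xi$ is determined by the $q+1$ rows $\xi_{i_0},\ldots,\xi_{i_q}$ and the rounded coefficients.
This description uses at most $(q+1)D+CqK\log q=O(q^3\log q)$ bits, whereas $\xi$ has $KD\asymp q^4$ free signs.
For large $q$, this is a contradiction.
Therefore $(q+2)\eta>\Delta/5$, which gives $\epsilon\ge q^{-C}$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Bansal et~al.(2026)]{bansal}
V.~Bansal, P.~Sharma Poudel, and J.~G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703, 2026.
\bibitem[Belloni et~al.(2019)]{belloni}
A.~Belloni, V.~Chernozhukov, D.~Chetverikov, and I.~Fern\'andez-Val. Conditional quantile processes based on series or many regressors. \emph{J. Econometrics}, 213, 2019.
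\bibitem[Beran and Hall(1992)]{beran}
R.~Beran and P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 20, 1992.
\bibitem[Carlier et~al.(2016)]{carlier}
G.~Carlier, V.~Chernozhukov, and A.~Galichon. Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Ehrlacher et~al.(2020)]{ehrlacher}
V.~Ehrlacher, D.~Lombardi, O.~Mula, and F.-X. Vialard. Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces. \emph{ESAIM Math. Model. Numer. Anal.}, 54, 2020.
\bibitem[Gaillac and Gautier(2019)]{gaillac}
C.~Gaillac and E.~Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584, 2019.
\bibitem[Goldberg and Jerrum(1995)]{goldberg}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
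\bibitem[Ishai and Kushilevitz(2000)]{ishai}
Y.~Ishai and E.~Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. In \emph{FOCS}, 2000.
\bibitem[Kim et~al.(2025)]{kim}
J.~Kim, P.~S. Zhai, and V.~Ro\v{c}kov\'a. Deep generative quantile Bayes. In \emph{AISTATS}, 2025.
\bibitem[Knuth and Yao(1976)]{knuth}
D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.
\bibitem[Letrouit and M\'erigot(2024)]{letrouit}
C.~Letrouit and Q.~M\'erigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.
\bibitem[Li and Tang(2026)]{li}
R.~Li and R.~Tang. Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031, 2026.
\bibitem[Maiorov(1999)]{maiorov}
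V.~E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99, 1999.
\bibitem[M\"uller(1966)]{muller}
C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17. Springer, 1966.
\bibitem[Peyre(2018)]{peyre}
R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.
\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
\bibitem[Radev et~al.(2020)]{radev}
S.~T. Radev, U.~K. Mertens, A.~Voss, L.~Ardizzone, and U.~K\"othe. BayesFlow: learning complex stochastic models with invertible neural networks. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2020.
\bibitem[Rosenberg et~al.(2023)]{rosenberg}
A.~A. Rosenberg, S.~Vedula, Y.~Romano, and A.~M. Bronstein. Fast nonlinear vector quantile regression. In \emph{ICLR}, 2023.
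\bibitem[Sendov(1987)]{sendov}
B.~Sendov. On the theorem and constants of H.~Whitney. \emph{Constr. Approx.}, 3, 1987.
\bibitem[Warren(1968)]{warren}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Zhai et~al.(2026)]{zhai}
P.~S. Zhai, M.~Pachman, P.~D. Shipley, and J.~Kim. Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850, 2026.
\end{thebibliography}
\end{document}
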